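# Sharp error bounds for the geometric approximations of Fisher's exact test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher's $p$-value can be bounded from above in constant time by replacing its terms with a geometric series. We ask how much the value of this bound reveals about the exact $p$-value, and we give the exact answer. Over all $2\times2$ tables with $p$-value $p<1/2$, the worst case for the ratio of the bound to $p$ is $\varphi(z)/(zp)$, where $z$ is the upper $p$-quantile of the standard normal distribution. No sparse or skewed table is worse than the normal limit. Inverting this relation gives lower and upper bounds which use only the first term of the sum, and whose relative gap vanishes uniformly as the variance grows. The results follow from a general inequality. For sums of independent variables of range at most one, and for samples without replacement, each quantile and its tail mean satisfy the same relation as in the normal distribution, up to a sharp additive error of one.

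## 1 Introduction

A search for dependency rules $X\to A$ may require millions of significance tests, one for each table of counts
$$a=m(XA),\qquad b=m(X\neg A),\qquad c=m(\neg XA),\qquad d=m(\neg X\neg A).$$
With $n=a+b+c+d$ and $J=\min\{b,c\}$, the one-sided $p$-value of Fisher's exact test is
$$p_F=p_0+\dots+p_J,\qquad p_i=\binom{a+b}{a+i}\binom{c+d}{d+i}\Big/\binom{n}{a+c}.$$
We assume throughout that $a,d\ge1$, since otherwise $p_F=1$.

The sum can be long, and Hämäläinen [Häm14] proposed replacing it by a geometric series. The ratios
$$q_i=\frac{p_i}{p_{i-1}}=\frac{(b-i+1)(c-i+1)}{(a+i)(d+i)}$$
decrease and are at most $bc/(ad)$. For a positive dependency ($ad>bc$) and $0\le l\le J$, this gives
$$p_F\ \le\ G_l:=\sum_{i<l}p_i+p_l\sum_{j=0}^{J-l}q_{l+1}^{\,j}\ \le\ ub1:=p_0\,\frac{ad}{ad-bc}.\tag{1}$$
The bound $ub1$ needs only the first term and the odds ratio. The bound $G_0$ is called $ub2$ in [Häm14]. That paper gives error guarantees of at most $p_0$, and hence a factor of two, for $ub2$ when the lift is at least $1.62$ and for $ub1$ when it is at least $2$. It also reports that in practice the bounds are insensitive to the data distribution and rank rules as $p_F$ does.

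In a large data set, however, a highly significant rule can have a lift close to one, and then these guarantees do not apply. This leads to the question of the present paper. *If we know only the value of $ub1$, how small can $p_F$ be?*

Most related results concern the binomial distribution. Geometric bounds for its tail are classical [Bah60, Kla00]. Zhu, Li and Hayashi [ZLH22] locate the ratio of the tail to its first term within a factor of two. Zubkov and Serov [ZS13] place a normal approximation between consecutive tail probabilities. The closest result is McKay's [McK89]. It expresses the binomial tail by one term and the normal Mills ratio, with logarithmic error at most $\min\{\sqrt{\pi/8}/\sigma,\,1/\Delta\}$, where $\sigma$ is the standard deviation and $\Delta$ the distance above the mean. For the hypergeometric distribution there are Berry–Esseen bounds [LCM06, MS18], which control the absolute error. Ai and Pelekis [AP26] recently bounded its tail from below through the conditional tail mean, with the threshold at the expectation. None of these results determines the worst case of (1).

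In this paper we show that
$$\frac{ub1}{p_F}\le\frac{\varphi(z)}{z\,Q(z)}\qquad\text{whenever }p_F=Q(z)<\tfrac12,$$
where $\varphi$ and $Q$ are the standard normal density and upper tail. There is no remainder term and no condition on the table. The inequality is sharp at every level, and it remains sharp for $G_l$ when $l=o(\sqrt n)$. We also prove a companion inequality in the other direction. Together they enclose $p_F$ with McKay's order of relative error, uniformly over all positive dependencies.

The idea is that $ub1$ is an instance of Markov's inequality, so $ub1/p_F$ is the ratio of a centred tail mean to a centred quantile. We compare these two quantities by induction on the population. The induction works for arbitrary bounded scores, so it also covers independent sums and stratified two-sample permutation tests.

Section 2 proves the general inequality, and Section 3 applies it to Fisher's test. Section 4 gives numerical values and Section 5 concludes.

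**Table 1.** Basic notation.

| Symbol | Meaning |
|---|---|
| $N$ | hypergeometric count of $XA$ under independence, so $p_F=P(N\ge a)$ |
| $\mu,\ \sigma$ | mean and standard deviation of the variable under discussion |
| $\Delta=a-\mu=(ad-bc)/n$ | $n$ times the leverage |
| $D=p_0\,ad/n$ | weighted first term |
| $Z,\ \varphi,\ Q$ | standard normal variable, its density, and $Q(z)=P(Z>z)$ |
| $z_p=Q^{-1}(p)$ | upper normal quantile |
| $\psi(z)=E(Z-z)_+=\varphi(z)-zQ(z)$ | normal loss function |

## 2 Tail means

A *sample sum* is the sum of a fixed number of items, drawn uniformly without replacement from a finite population of real numbers contained in an interval of length one. A *unit sum* is a sum of finitely many independent variables, each of which is a sample sum or takes its values in an interval of length one. The count $N$ is a sample sum, and the negative of a unit sum is a unit sum.

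We use the identities
$$\psi'(z)=-Q(z),\qquad \psi(-z)=\psi(z)+z,\qquad (1-Q(z))\,\psi(z)+Q(z)\,\psi(-z)=\varphi(z).\tag{2}$$
Define $\rho(0)=0$ and $\rho(u)=\psi(z_u)/\psi(-z_u)$ for $0<u<1$. This is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$. By (2) and $dz_u/du=-1/\varphi(z_u)$,
$$\rho'(u)=\frac1{\psi(-z_u)^2}.\tag{3}$$

The following lemma is the induction step.

**Lemma 1.** *Let $\alpha,\beta,p$ be affine functions of $r\in[0,1]$, with $0\le p(0)\le p(1)\le1$ and $\beta\ge1-p$. Suppose that for some $h\ge0$ their slopes satisfy*
$$\alpha'\le h\,p(0),\qquad \beta'\le-h\,(1-p(0)).$$
*If the condition*
$$p=1\quad\text{or}\quad\alpha\le\rho(p)\,\beta\tag{4}$$
*holds at $r=0$ and at $r=1$, then it holds for all $r\in[0,1]$.*

*Proof.* We may assume $p(0)<1$. Then $p<1$ and $\beta>0$ on $[0,1)$. On this interval define the continuous functions
$$u=\rho^{-1}(\alpha_+/\beta),\qquad f=u-p.$$
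We must show that $f\le0$. We have $f(0)\le0$ and $\limsup_{r\to1}f(r)\le0$. The latter follows from (4) and continuity if $p(1)<1$, and from $u<1$ if $p(1)=1$.

Suppose that $f$ is positive somewhere, and let $I$ be a maximal open interval on which $f>0$. Then $f$ tends to zero at both ends of $I$. On $I$ we have $u>p(0)\ge0$, so $\alpha>0$. With $w=z_u$ we can write
$$\alpha=\kappa\,\psi(w),\qquad\beta=\kappa\,\psi(-w),$$
where $\kappa>0$ and $w$ are smooth functions of $r$. Differentiation gives
$$\alpha'=\kappa'\psi(w)-\kappa uw',\qquad\beta'=\kappa'\psi(-w)+\kappa(1-u)w'.$$
Eliminating $w'$ and using (2), we get
$$\varphi(w)\,\kappa'=(1-u)\alpha'+u\beta'\le h\,(p(0)-u)\le0.$$
Thus $\kappa$ is nonincreasing on $I$.

Since $\alpha$ and $\beta$ are affine, $C=\alpha'\beta-\alpha\beta'$ is a constant. Differentiating $\rho(u)=\alpha/\beta$ and using (3) gives
$$u'=\frac{C\,\psi(-w)^2}{\beta^2}=\frac{C}{\kappa^2}.$$
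If $C\ge0$, then $u'$ is nondecreasing and $f$ is convex on $I$. If $C<0$, then $f$ is decreasing on $I$. Neither is possible for a positive function which tends to zero at both ends. ∎

**Lemma 2.** *Let $S$ be a sum of finitely many independent sample sums, and let $x$ be real. Then (4) holds for*
$$p=P(S>x),\qquad\alpha=E[(S-x-1)\mathbf 1_{S>x}],\qquad\beta=E[(x+1-S)\mathbf 1_{S\le x}].$$

*Proof.* For any distribution of $S$ with a finite mean,
$$\beta\ge1-p,\qquad\beta-\alpha=x+1-ES.\tag{5}$$
A sample which is empty or contains its whole population contributes a constant. We use induction on the total size of the populations of the other samples. If there are none, then $S$ is constant, and either $p=1$ or $p=\alpha=0$.

Otherwise write $S=V+Y$, where $Y$ is the sum of $k$ items from a population of size $\nu$, $0<k<\nu$, and $V$ is the sum of the other samples. Let $v$ be a largest item of this population. Draw $\xi_1,\dots,\xi_k$ without replacement from the remaining $\nu-1$ items, independently of $V$, and put
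$$Y_0=\xi_1+\dots+\xi_k,\qquad S_0=V+Y_0,\qquad H=v-\xi_k,\qquad S_1=S_0+H.$$
Then $0\le H\le1$. The variables $S_0$ and $S_1$ have the conditional distributions of $S$ given that the chosen item is, respectively, not drawn and drawn. Both satisfy (4) by induction.

Let $p(r),\alpha(r),\beta(r)$ belong to the mixture of these two distributions with weights $1-r$ and $r$. These functions are affine, $p(0)\le p(1)$, and $r=k/\nu$ gives the distribution of $S$. It remains to check the slopes in Lemma 1, with $h=EH$.

Let $F(y)=(y-x-1)\mathbf 1_{y>x}$. For $0\le t\le1$,
$$F(y+t)-F(y)\le t\,\mathbf 1_{y>x}.$$
Indeed, equality holds if $y>x$. If $y\le x$, then $F(y)=0$, and $F(y+t)\le0$ because $y+t\le x+1$.

By exchangeability, $E[H\mid V,Y_0]=v-Y_0/k$. This is a decreasing function of $Y_0$, whereas $P(S_0>x\mid Y_0)$ is nondecreasing in $Y_0$. Chebyshev's covariance inequality gives
$$\alpha'=E[F(S_1)-F(S_0)]\le E[H\,\mathbf 1_{S_0>x}]\le h\,p(0).$$
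By (5), $\beta'=\alpha'-h\le-h(1-p(0))$. Lemma 1 completes the induction. ∎

For a bounded variable $S$, let $g$ be a nondecreasing function such that $g(Z)$ has the distribution of $S$. We call $x$ an *upper $p$-quantile* if $P(S>x)\le p\le P(S\ge x)$. For $p=Q(z)$, these are the points of $[g(z-),g(z+)]$. Define
$$s(z)=\frac{E[(g(Z)-\mu)\mathbf 1_{Z>z}]}{\varphi(z)}=\frac{E(S-x)_++p\,(x-\mu)}{\varphi(z)}\ \ge0,\tag{6}$$
where $x$ is any upper $p$-quantile. The numerator is $p$ times the mean of $S-\mu$ over the top fraction $p$ of the distribution. For a normal variable the same definition gives $s(z)=\sigma$, and so $x-\mu=z\,s(z)$. The main theorem says that every unit sum satisfies this relation to within one, however large its variance and however extreme the level.

**Theorem 3.** *Let $S$ be a unit sum, let $z$ be real, and let $x$ be an upper $Q(z)$-quantile of $S$. Then*
$$|x-\mu-z\,s(z)|\le1.$$
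*The constant $1$ is the best possible.*

*Proof.* First let $S$ be as in Lemma 2, and suppose that $p=P(S>x)=Q(z)$. The lemma gives $\psi(-z)\alpha\le\psi(z)\beta$. By (2) and (5), this is $z\alpha\le\psi(z)(x+1-\mu)$. Since $\varphi(z)s(z)=\alpha+p(x+1-\mu)$ and $\psi(z)+zp=\varphi(z)$, we obtain
$$z\,s(z)\le x-\mu+1.\tag{7}$$

Now let $S$ be any unit sum. A variable with values in an interval of length one is a limit in distribution of single draws from finite populations in that interval. Make this approximation for each summand which is not a sample sum, and add an independent uniform draw from $j$ distinct points of $[0,1/j]$. This gives uniformly bounded variables $S_j$ which are covered by Lemma 2, converge to $S$ in distribution, and have no atom larger than $1/j$.

Suppose that $g$ is continuous at $z$, and let $x_j$ be an upper $Q(z)$-quantile of $S_j$. Then
$$x_j\to g(z),\qquad P(S_j>x_j)\to Q(z),\qquad E(S_j-x_j)_+\to E(S-g(z))_+.$$
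Apply (7) to $S_j$ at the level $P(S_j>x_j)$ and pass to the limit using (6). This gives (7) for $S$ with $x=g(z)$. The function $s$ is continuous, so a limit from the left gives (7) with $x=g(z-)$ for every $z$. Hence (7) holds for every upper quantile.

Replacing $S$ by $-S$ replaces $g(z)$ by $-g(-z)$ and $s(z)$ by $s(-z)$. Inequality (7) for $-S$ at $-z$ is therefore $z\,s(z)\ge x-\mu-1$.

For sharpness, let $S$ be Bernoulli with mean $p$, and take $z=z_p$ and $x=0$. As $p\to0$, we have $x-\mu\to0$ and $z\,s(z)=zp(1-p)/\varphi(z)\to1$. ∎

The induction is in the spirit of Bobkov's two-point proof of the Gaussian isoperimetric inequality [Bob97], although the inequality being propagated is different. The function $-s$ is the solution of Stein's equation [Ste72] for the test function $g$. Theorem 3 says that this solution is $1$-Lipschitz, which lets us compare $s$ with $\sigma$.

**Corollary 4.** *For every unit sum and every real $z$,*
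$$|s(z)-\sigma|\le\sqrt{2+z^2},\qquad|g(z)-\mu-\sigma z|\le2+z^2.$$

*Proof.* By (6), $s$ is locally absolutely continuous, and $s'(z)=z\,s(z)-(g(z)-\mu)$ almost everywhere. Hence $|s'|\le1$. Integration by parts gives $E[Z^2s(Z)^2]=E[s(Z)^2+2Zs(Z)s'(Z)]$, and so
$$\sigma^2=E\big(Zs(Z)-s'(Z)\big)^2=Es(Z)^2+Es'(Z)^2.$$
Apply the triangle inequality in $L^2$ to the vectors $(s(Z),s'(Z))$ and $(s(z),0)$. It gives
$$|\sigma-s(z)|^2\le E(Z-z)^2+1=2+z^2.$$
The second claim follows from Theorem 3 and $|z|\sqrt{2+z^2}\le1+z^2$. ∎

The second inequality is a quantile coupling of Tusnády's type; see [BM89] for the symmetric binomial case and [YA25] for recent computable couplings. We need it only for Theorem 8.

## 3 Error bounds

The function $z\mapsto z/\varphi(z)$ is an increasing bijection of the real line. Define the decreasing function $\Psi$ by
$$\Psi\!\left(\frac z{\varphi(z)}\right)=Q(z).$$
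Explicitly, $\Psi(t)=Q\big(\operatorname{sign}(t)\sqrt{W(t^2/2\pi)}\big)$, where $W$ is the Lambert function. The next theorem holds for dependencies of either sign.

**Theorem 5.** *For every table, with $\Delta=(ad-bc)/n$ and $D=p_0\,ad/n$,*
$$L:=\Psi\!\left(\frac{\Delta}{D}\right)\ \le\ p_F\ \le\ \Psi\!\left(\frac{\Delta-1}{D}\right)=:U.$$

*Proof.* We first recall a de Moivre-type identity (see [DZ91, AP26]). For $0\le i\le J$, with $p_{J+1}=0$,
$$\begin{aligned}
n(a+i-\mu)\,p_i&=(a+i)(d+i)\,p_i-(b-i)(c-i)\,p_i\\
&=(a+i)(d+i)\,p_i-(a+i+1)(d+i+1)\,p_{i+1}.
\end{aligned}$$
The sum over $i$ telescopes, and we get
$$E[(N-\mu)\mathbf 1_{N\ge a}]=D.\tag{8}$$

Since $a,d\ge1$, we have $0<p_F<1$. Let $Q(z)=p_F$. By (8), $s(z)=D/\varphi(z)$. Both $a-1$ and $a$ are upper $p_F$-quantiles of $N$. Applying Theorem 3 to each of them gives
$$\Delta-1\le\frac{z\,D}{\varphi(z)}\le\Delta.\tag{9}$$
Divide by $D$ and apply $\Psi$. ∎

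The same proof applies to any integer-valued unit sum, with $D$ defined by (8). Examples are sums of independent Bernoulli variables and the total count in a stratified Fisher test. Since $\Psi(0)=1/2$, a special case is the theorem of Jogdeo and Samuels [JS68] that an integer mean of a Bernoulli sum is a median. Theorem 5 extends that statement to all levels.

For a positive dependency, (8) shows that
$$ub1=\frac D\Delta,\qquad\frac{ub1}{p_F}=\frac{E[N-\mu\mid N\ge a]}{a-\mu}.$$
We can now answer the question of the introduction. For $0<p<1/2$, let
$$M(p)=\frac{\varphi(z_p)}{z_p\,p}.$$
Gordon's inequality [Gor41] states that
$$Q(z)\ge\frac{z\,\varphi(z)}{1+z^2}\qquad(z>0).\tag{10}$$
It gives the simple estimate $M(p)\le1+z_p^{-2}$.

**Theorem 6.**

1. *For every positive dependency, $\Psi(1/ub1)\le p_F\le ub1$.*
2. *If $p_F<1/2$, then the dependency is positive, and for all $0\le l\le J$,*
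$$1\le\frac{G_l}{p_F}\le\frac{ub1}{p_F}\le M(p_F).$$
3. *For every $0<p<1/2$ there are tables with $n\to\infty$ such that $p_F\to p$ and $ub1/p_F\to M(p)$. Along these tables, $G_l/p_F\to M(p)$ whenever $l=o(\sqrt n)$.*
4. *For every rational $0<u<1$ there is a table with $p_F=ub1=u$.*

*Proof.* The first claim follows from Theorem 5 and (1). If $p_F=Q(z)<1/2$, then $z>0$, and (9) gives $\Delta>0$ and $D/\Delta\le\varphi(z)/z$. This proves the second claim.

For the third, let $z=z_p$ and take
$$a=d=k+j,\qquad b=c=k-j,\qquad j=\lceil z\sigma\rceil,\qquad k\to\infty.$$
Here $n=4k$, $\Delta=j$ and $\sigma^2=k^2/(4k-1)\sim k/4$. Let $l=o(\sigma)$. By the central limit theorem and Stirling's formula, $p_F\to Q(z)$ and $\sigma p_i\to\varphi(z)$ uniformly for $0\le i\le l$. Therefore
$$ub1=p_0\frac{(k+j)^2}{4kj}\to\frac{\varphi(z)}z,\qquad\sum_{i<l}p_i\to0.$$
Moreover,
$$1-q_{l+1}=1-\left(\frac{k-j-l}{k+j+l+1}\right)^2\sim\frac{4j}k\sim\frac z\sigma.$$
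Since $J-l\sim k$, we have $q_{l+1}^{J-l+1}\to0$. Hence $G_l\to\varphi(z)/z$ as well.

For the last claim take $a=1$ and $c=0$. Then $ub1=p_0=p_F=(b+1)/n$. ∎

As $z$ runs over $(0,\infty)$, so does $\varphi(z)/z$. The lower bound $\Psi(1/ub1)$ is thus approached at every value of $ub1$, and no larger continuous function of $ub1$ is a valid lower bound. This also settles when a ranking by $ub1$ can be trusted.

**Corollary 7.** *Let $T$ and $T'$ be tables with positive dependencies.*

1. *If $ub1(T)<\Psi(1/ub1(T'))$, then $p_F(T)<p_F(T')$. Conversely, if $u'>0$ and $\Psi(1/u')<u<1$, there are tables with $ub1(T)$ and $ub1(T')$ arbitrarily close to $u$ and $u'$, and with $p_F(T)>p_F(T')$.*
2. *Suppose that the $K$th smallest value of $ub1$ in a collection of rules is $t<1/2$. Then each of the $K$ best rules according to $p_F$ has $ub1\le tM(t)$.*

*Proof.* The first implication is Theorem 6(1). For the converse, take $T$ from Theorem 6(4) and $T'$ from Theorem 6(3). For the second claim, at least $K$ rules have $p_F\le t$, so the $K$ best rules do. By Theorem 6(2) they satisfy $ub1\le\varphi(z_t)/z_t=tM(t)$, because $\varphi(z)/z$ is decreasing for $z>0$. ∎

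By Theorem 6(3), the relative error of the geometric bounds does not vanish in large data sets at a fixed significance level. The bounds $L$ and $U$ remove this error. They take constant time when factorials are tabulated and $\Psi$ is counted as a standard function. Their gap is bounded in terms of $\Delta$ and
$$\sigma^2=\frac{(a+b)(c+d)(a+c)(b+d)}{n^2(n-1)}.$$

**Theorem 8.** *For a positive dependency,*
$$\log\frac UL\le\frac1{\max\{\Delta-1,\ \sigma-4\}},$$
*provided that the denominator is positive.*

*Proof.* For $y\in[\Delta-1,\Delta]$, define $z=z(y)$ by $z/\varphi(z)=y/D$, and let $\lambda=D/\varphi(z)$. Then
$$y=z\lambda,\qquad\frac{dz}{dy}=\frac1{\lambda(1+z^2)},\qquad\frac{d\lambda}{dy}=\frac z{1+z^2}.$$
Consequently,
$$\log\frac UL=\int_{\Delta-1}^{\Delta}\frac{\varphi(z)}{Q(z)(1+z^2)}\,\frac{dy}\lambda.\tag{11}$$
If $\Delta>1$, then $z>0$ on the whole interval. By (10), the integrand is at most $1/(z\lambda)=1/y\le1/(\Delta-1)$.

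It remains to treat the case $\sigma>4$, $0<\Delta<\sigma-3$. Let $Q(z_F)=p_F$. Corollary 4, applied to $N$, gives
$$g(1)-\mu\ge\sigma-3>\Delta,\qquad g(-1)-\mu\le3-\sigma<0.$$
Thus $g(-1)<a<g(1)$, which implies $|z_F|\le1$. By (9), $z(y)=z_F$ at some point of the interval. At that point $\lambda=s(z_F)\ge\sigma-\sqrt3$, again by Corollary 4. Since $|d\lambda/dy|\le1/2$, we have $\lambda>\sigma-4$ throughout.

Finally, $\varphi(z)/Q(z)\le1+z^2$ for all real $z$. For $z\le0$ the left side is at most $2\varphi(0)<1$, and for $z\ge1$ we use (10). On $[0,1]$, the convexity of $\varphi/Q$ [Sam53] and its endpoint values give $\varphi(z)/Q(z)\le0.8+0.73z\le1+z^2$. The integrand in (11) is therefore at most $1/(\sigma-4)$. ∎

As in [Häm14], the accuracy can be adjusted by calculating more terms exactly. Now the number of terms needed is independent of the table.

**Corollary 9.** *Consider a positive dependency and let $2\le l\le J$. Let $L_l$ and $U_l$ be the bounds of Theorem 5 for the table $(a+l,b-l,c-l,d+l)$. Then*
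$$\sum_{i<l}p_i+L_l\ \le\ p_F\ \le\ \sum_{i<l}p_i+U_l,$$
*and the ratio of the two bounds is at most $e^{1/(l-1)}$.*

*Proof.* The new table has the same margins, its $p$-value is $p_l+\dots+p_J$, and its value of $\Delta$ exceeds $l$. Apply Theorems 5 and 8. Adding the same nonnegative number to both bounds does not increase their ratio. ∎

## 4 Evaluation

Table 2 gives the worst-case factor of Theorem 6. For example, if the hundredth smallest value of $ub1$ in a search is $10^{-10}$, then the hundred most significant rules all have $ub1\le1.024\cdot10^{-10}$.

**Table 2.** The sharp bound on $ub1/p_F$, rounded to three decimals.

| $p_F$ | $0.1$ | $0.05$ | $0.01$ | $10^{-3}$ | $10^{-6}$ | $10^{-10}$ |
|---|---|---|---|---|---|---|
| $M(p_F)$ | 1.369 | 1.254 | 1.146 | 1.090 | 1.041 | 1.024 |

Table 3 uses the six test cases of [Häm14] with $p_F\approx0.05$, where the geometric bounds were least accurate. The values of $p_F$, $ub1$, the refined geometric bound $ub3$ and the $\chi^2$ approximation are quoted from that paper. We calculated $L=\Psi(1/ub1)$ and $U=\Psi((1-1/\Delta)/ub1)$ from the rounded values of $ub1$, so their last digits are approximate. No proof depends on these numbers.

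**Table 3.** The bounds of Theorem 5 for weak dependencies.

| $n$ | $m(X)$ | $m(A)$ | $m(XA)$ | $p_F$ | $L$ | $U$ | $ub1$ | $ub3$ | $p(\chi^2)$ |
|---|---|---|---|---|---|---|---|---|---|
| 1000 | 500 | 500 | 263 | 0.0569 | 0.0550 | 0.0591 | 0.0696 | 0.0617 | 0.050 |
| 1000 | 200 | 250 | 60 | 0.0429 | 0.0412 | 0.0454 | 0.0508 | 0.0447 | 0.0340 |
| 1000 | 50 | 200 | 15 | 0.0559 | 0.0520 | 0.0637 | 0.0655 | 0.0565 | 0.0349 |
| 10000 | 5000 | 5000 | 2541 | 0.0526 | 0.0520 | 0.0532 | 0.0655 | 0.0621 | 0.0505 |
| 10000 | 2000 | 2500 | 529 | 0.0504 | 0.0497 | 0.0513 | 0.0623 | 0.0579 | 0.047 |
| 10000 | 500 | 2000 | 115 | 0.0498 | 0.0486 | 0.0518 | 0.0608 | 0.0541 | 0.0427 |

The large balanced table is already close to the worst case. Its ratio $ub1/p_F$ is about $1.245$, while $M(p_F)$ is about $1.260$. For the same table, $U$ exceeds $L$ by only about 2%.

In all six cases $L$ is closer to $p_F$ than the $\chi^2$ approximation is. The bound $U$ improves on $ub3$ in the four cases with the largest variance. When the variance is small, a few exact terms are more useful, and Corollary 9 combines the two methods.

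## 5 Conclusions

We have determined the worst-case relative error of the geometric bounds for Fisher's exact test at every level below one half. It is given by the normal distribution and is approached by large balanced tables. Small counts and skewed margins never exceed it. The result yields an optimal criterion for ranking rules by $ub1$, and a correction which encloses $p_F$ with uniformly vanishing relative error from a single term. The underlying relation between quantiles and tail means holds for all unit sums, with the best possible additive constant.
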